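# Local search in limited memory influence diagrams is W[1]-hard for one fixed four-state model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory influence diagrams represent decision problems in which actions are chosen with partial information. They are commonly solved by repeatedly changing the policies of at most $k$ action variables. Mauá and Cozman showed that deciding whether such a change can raise the expected utility is W[1]-hard in polytrees of bounded treewidth, using variables and tables that grow with the instance. We show that the problem is W[1]-hard for one explicit stationary chain with four states and binary actions. The diagram then depends only on its horizon, and the instance is carried by the current strategy. With three states, the problem is W[1]-hard when each stage takes its table from a fixed set of eight. In contrast, it is solvable in polynomial time in binary polytrees with bounded treewidth, parentless actions and one value node. For chains with unboundedly many states we prove W[2]-hardness.

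*Keywords:* Influence diagrams; Local search; Parameterized complexity; Probabilistic automata

## 1. Introduction

Limited memory influence diagrams (LIMIDs) describe decision problems in which an agent, or a team of agents, cannot condition each action on all earlier observations [7]. Optimal strategies are hard to find even in very simple diagrams. In polytrees, the problem is NP-hard with ternary variables and one value node [10], and with binary variables and several value nodes [11].

Large diagrams are therefore handled by local search. The method of Lauritzen and Nilsson [7] revises one policy at a time, and Detwarasiti and Shachter [3] revise several together. The basic step is *$k$-policy improvement*: decide whether changing at most $k$ policies can increase the expected utility. With $n$ binary parentless actions, enumeration examines about $n^k$ strategies.

Mauá and Cozman [9, Theorem 2] proved that this step is W[1]-hard, even in polytrees of bounded treewidth. This is the strongest earlier hardness result for the problem that we know of. Their proof starts from Szeider's theorem on local search for MAX SAT [14] and uses a construction of Park and Darwiche [12]. The state variables have one value per clause, and the tables spell out the formula. The result thus says nothing about variables with few values. Nor does it cover a model that is specified once and unrolled over time.

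In this paper we show that hardness needs neither large variables nor instance-dependent tables. Our main result is that $k$-policy improvement is W[1]-hard for a single stationary chain with four states and binary actions, whose tables we list (Section 3.1). The only input besides $k$ is the current strategy. The difficulty is that this strategy must store the instance, although the search may alter any part of it. We overcome this by making expected utility depend on the endpoint of a walk on the line. The walk is designed so that every one of the $k$ changes has to be spent on selecting an item.

We then lower the number of states to three, using a fixed set of eight tables (Section 3.2). For an unbounded number of states we raise the hardness from W[1] to W[2] (Section 3.3). Finally, we give a polynomial-time algorithm for binary polytrees with bounded treewidth, parentless actions and one value node (Section 4). So, unless FPT = W[1], three is exactly the number of states at which chains become intractable.

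Chains are closely related to probabilistic automata, for which hardness with fixed matrices is known for other questions. Bell and Semukhin [1] prove NP-hardness of reaching a given acceptance probability, and Rote [13] proves undecidability of emptiness. Those problems take numerical data as input and do not restrict the word to a neighborhood. From that literature we borrow Turakainen's conversion of arbitrary matrices into stochastic ones [15], and the standard device of computing a square by a linear recurrence on monomials. Utilities that peak at a prescribed sum appear in the NP-hardness proofs of [10,11]. A reduction from $k$-Sum to local search with one additional distinguished flip is used for knapsack problems in [6].

## 2. Limited memory influence diagrams

A LIMID is a directed acyclic graph whose nodes are finite-valued state variables, finite-valued action variables, and value nodes. Each state variable has a table of probabilities conditional on its parents. Each value node is a leaf and has a utility function of its parents. The total utility $U$ is the sum of these functions. All numbers are rational, and treewidth refers to the moral graph.

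As in [9], action variables have no parents throughout. A *strategy* $\delta$ is then an assignment of values to the action variables, and $E(U|\delta)$ denotes its expected utility. A *$k$-neighbor* of $\delta$ is a strategy that differs from $\delta$ in at most $k$ actions. It is *improving* if its expected utility is strictly larger.

### 2.1. Chain-like diagrams

A *chain* with $c$ states and horizon $n$ has $c$-valued state variables $S_0,\dots,S_n$, binary action variables $D_0,\dots,D_n$, and one value node $V$. Its arcs are $D_i\to S_i$, $S_{i-1}\to S_i$ and $S_n\to V$. It is a polytree of treewidth two.

Write $\pi(d)$ for the row vector $P(S_0|D_0=d)$, $T_i(d)$ for the stochastic matrix $P(S_i|S_{i-1},D_i=d)$, and $u$ for the column vector of utilities. Then

$$E(U|\delta)=\pi(\delta_0)\,T_1(\delta_1)\cdots T_n(\delta_n)\,u .$$

The chain is *stationary* if $T_i$ does not depend on $i$. The next lemma is a form of Turakainen's construction [15].

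**Lemma 1.** *Let $\alpha(0),\alpha(1)$ be row vectors, $M_i(0),M_i(1)$ square matrices for $1\le i\le n$, and $\beta$ a column vector, all of dimension $c-1\ge1$. Suppose their entries are rationals of absolute value at most $\mu$, where $\mu$ is a positive integer. Put $\theta=1/(c^3\mu)$. We can build in polynomial time a chain with $c$ states such that*

$$E(U|\delta)=\tfrac12+\theta^{n+2}\,\alpha(\delta_0)M_1(\delta_1)\cdots M_n(\delta_n)\beta .$$

*Given $\mu$, the tables $\pi$, $T_i$ and $u$ depend only on $\alpha$, $M_i$ and $\beta$, respectively.*

**Proof.** Let $\mathbf 1$ be the all-ones column vector, $\nu$ the uniform distribution on $c$ states, and $J=\mathbf 1\nu$. Let $\Psi=[\,I\mid-\mathbf 1\,]$, of size $(c-1)\times c$, and let $\Phi$ consist of the first $c-1$ columns of $I-J$. Then $\Psi\mathbf 1=0$, $\nu\Phi=0$ and $\Psi\Phi=I$. Define

$$\pi(d)=\nu+\theta\,\alpha(d)\Psi,\qquad T_i(d)=J+\theta\,\Phi M_i(d)\Psi,\qquad u=\tfrac12\mathbf 1+\theta\,\Phi\beta .$$

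The terms containing $\theta$ have entries of absolute value at most $1/c$. So $\pi(d)$ and $T_i(d)$ are stochastic, and $u$ has entries in $[0,1]$. For any row vector $\xi$ we have $(\nu+\xi\Psi)T_i(d)=\nu+\theta\,\xi M_i(d)\Psi$ and $(\nu+\xi\Psi)u=\frac12+\theta\,\xi\beta$. The formula follows by induction. □

## 3. The complexity of $k$-neighborhood local search

We study the following problem from [9].

**$k$-Policy Improvement ($k$PI)**
*Input:* A LIMID and a strategy $\delta$
*Parameter:* A positive integer $k$
*Question:* Does $\delta$ have an improving $k$-neighbor?

A problem is in FPT if inputs of size $b$ can be decided in time $f(k)b^{O(1)}$ for some computable $f$. We have FPT $\subseteq$ W[1] $\subseteq$ W[2], and a W[$t$]-hard problem is not in FPT unless FPT = W[$t$]; see [2]. Most of our reductions start from a version of subset sum.

**$k$-Sum**
*Input:* An integer $\tau\ge0$ and nonempty sets $\Lambda_1,\dots,\Lambda_k\subseteq\{0,\dots,\tau\}$, with numbers written in binary
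*Parameter:* $k$
*Question:* Are there $x_j\in\Lambda_j$ with $x_1+\dots+x_k=\tau$?

The following fact is well known and goes back to Downey and Fellows [4]. We include a proof for this version.

**Lemma 2.** *$k$-Sum is W[1]-hard, and it is NP-hard when $k$ is unrestricted.*

**Proof.** In Multicolored Clique, the vertices $1,\dots,N$ of a graph are divided into $q$ classes, and we seek a clique with one vertex in each class. This problem is NP-hard, and W[1]-hard with parameter $q$ [5]. We may assume that $q\ge2$ and that every two classes are joined by an edge.

Use numbers in base $2N+1$, with one digit for each ordered pair $(i,j)$ of distinct classes. Class $i$ gets a set containing, for each of its vertices $v$, the number with $v$ in all digits $(i,\cdot)$. Each pair $i<j$ gets a set containing, for each edge $vv'$ from class $i$ to class $j$, the number with $N-v$ in digit $(i,j)$ and $N-v'$ in digit $(j,i)$. All other digits are zero, and $\tau$ has $N$ in every digit.

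Only two sets contribute to any digit, so there are no carries. A selection sums to $\tau$ exactly when each selected edge joins the selected vertices. □

### 3.1. One stationary model with four states

Let $\mathcal L_n$ be the stationary chain of horizon $n$ with

$$T(0)=\frac1{800}\begin{pmatrix}215&201&199&185\\183&193&199&225\\203&205&203&189\\199&201&199&201\end{pmatrix},\qquad T(1)=\frac1{200}\begin{pmatrix}53&48&46&53\\33&40&46&81\\65&64&62&9\\49&48&46&57\end{pmatrix},$$

$$\pi(0)=\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14\right),\qquad \pi(1)=\left(0,\tfrac14,\tfrac12,\tfrac14\right),\qquad u=(0,1,0,1)^\top .$$

**Theorem 1.** *$k$PI is W[1]-hard even if the diagram is always one of $\mathcal L_1,\mathcal L_2,\dots$, and even if the given strategy is known to have no improving $(k-1)$-neighbor. Under the same restrictions it is NP-hard when $k$ is unrestricted.*

To prove this, we associate a walk with each binary word $w=w_1\cdots w_n$. The walk has a *height* $h_t$ and a *position* $a_t$, starting from $h_0=a_0=0$:

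$$h_t=\begin{cases}h_{t-1}+1&\text{if }w_t=1,\\ h_{t-1}-1&\text{if }w_t=0,\end{cases}\qquad\qquad a_t=a_{t-1}+(-2)^{h_t}.$$

If $w_t=1$, we call $a_{t-1}$ the *launch point* of that letter. We call $w$ *accepting* if $a_n^2+4^{h_n}<1$.

**Lemma 3.** *In $\mathcal L_n$, a strategy with $\delta_0=0$ has expected utility $1/2$. A strategy with $\delta_0=1$ has expected utility above $1/2$ if and only if $\delta_1\cdots\delta_n$ is accepting.*

**Proof.** Both matrices are doubly stochastic, so they preserve the uniform distribution $\nu=\pi(0)$. As $\nu u=1/2$, the first claim follows.

Write $\langle y,p,r\rangle$ for the row vector $(y,p,r,-y-p-r)$. Put $\lambda=-2$ if $d=1$, and $\lambda=-1/2$ if $d=0$. Subtracting the last row of $T(d)$ from its other rows shows that

$$\langle y,p,r\rangle\,T(d)=\tfrac1{50}\,\langle\, y+2\lambda p+\lambda^2r,\ \lambda p+\lambda^2r,\ \lambda^2r\,\rangle .$$

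Hence $T(d)$ maps $\langle a^2-1,\,ag,\,g^2\rangle$ to $1/50$ times the vector of the same form with $\lambda g$ in place of $g$ and $a+\lambda g$ in place of $a$. This is one step of the walk, with $g=(-2)^h$. Now $\pi(1)=\nu+\frac14\langle-1,0,1\rangle$, which corresponds to $a=0$ and $g=1$. Also $\langle y,p,r\rangle u=-y-r$. Thus, for $\delta_0=1$,

$$E(U|\delta)=\frac12+\frac{1-a_n^2-4^{h_n}}{4\cdot50^n}.\qquad\square$$

Changing ones into zeros has an effect that is linear in their launch points.

**Lemma 4.** *Let $w'$ be obtained from $w$ by changing ones at indices $t_1<\dots<t_k$ into zeros. Its final height is $h'_n=h_n-2k$, and its final position satisfies*

$$4^k a'_n=a_n+3\sum_{i=1}^k4^{k-i}\,a_{t_i-1}.$$

**Proof.** Put $t_0=1$ and $t_{k+1}=n+1$. For $t_i\le t<t_{i+1}$, the height drops by $2i$, so step $t$ is multiplied by $4^{-i}$. Therefore $a'_n=\sum_{i=0}^k4^{-i}(a_{t_{i+1}-1}-a_{t_i-1})$. Collecting terms gives the formula. □

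The next lemma lets us prescribe all the positive launch points of a word.

**Lemma 5.** *Let $0<h<H$ be integers with $h$ odd and $H$ even, and put $g=2^H$. Let $p_1,\dots,p_N\in(0,2g]$ and $A\in[-2g,-g/2]$ be integers. In time polynomial in $N$ and $H$ we can construct a word with final height $h$ and final position $A$ whose positive launch points, in order, are exactly $p_1,\dots,p_N$.*

**Proof.** Write $s=-2$. We use the identity $\sum_{i=l}^{m}s^i=(s^l-s^{m+1})/3$. In words, exponents denote repetition. We assemble the word from four kinds of pieces.

*Ascent.* Read $101011$ from position $0$ and an even height $e$. The successive positions are $2^e$ times $-2,-1,-3,-2,-4,0$, and the height becomes $e+2$. So $(101011)^{H/2}$ leads to position $0$ and height $H$, with no positive launch point.

*Travel.* Suppose the walk is at height $H$ and position $x$. The word $10$ has launch point $x$ and leads to position $x-g$ and height $H$.

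For $0\le v<H$, the word $0^{H-v}1^{H-v}$ also returns to height $H$. It changes the position by

$$\sum_{i=v}^{H-1}s^i+\sum_{i=v+1}^{H}s^i=\frac{g-s^v}{3}\le\frac g2 .$$

Its launch point at height $i$, for $v\le i<H$, is $x+(2s^i-s^v-g)/3$. Since $H$ is even, $s^i\le g/4$ and $-s^v\le g/2$. So this launch point is at most $x$.

Consequently the word

$$\omega_v=10\,\big(0^{H-v}1^{H-v}\big)^3$$

returns to height $H$, changes the position by $-s^v$, and has no launch point above $x$. For even $v\le H-2$, the word $\omega_v$ moves by $-2^v$ and the word $\omega_v\omega_{v+1}$ moves by $+2^v$. Neither has a launch point above its starting position.

Now let $x,x'\in[-5g,0]$ be integers. Their distance is a sum of $O(H)$ powers $2^v$ with $v$ even and $v\le H-2$. Using the corresponding words, we move from $x$ to $x'$ at height $H$ with $O(H^2)$ letters. Each of these words starts between $x$ and $x'$, so no launch point is positive.

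*Spike.* Read $111000$ from height $H$ and position $p_i-2g$. The launch points are $p_i-2g$, $p_i-4g$ and $p_i$, and only the last is positive. The piece ends at height $H$ and position $p_i-5g$.

*Descent.* The word $0^{H-h}$ has no launch points. It leads from height $H$ to height $h$, and changes the position by $-(g-s^h)/3\in[-g/2,0]$. It therefore ends at $A$ when started from the integer $x^*=A+(g-s^h)/3\in[-2g,0]$.

The required word begins with the ascent. For $i=1,\dots,N$ it travels to $p_i-2g$ and makes a spike. It then travels to $x^*$ and makes the descent. □

**Proof of Theorem 1.** Take an instance of $k$-Sum. An *item* is a pair $(j,x)$ with $x\in\Lambda_j$. Put

$$B=16^k(\tau+1),\qquad z(j,x)=4^jx+B^j,\qquad Z=4^k\tau+\sum_{j=1}^k4^{k-j}B^j .$$

Then $z(j,x)\le2B^k$ and $Z\le4^kB^k$. We claim that any sequence of items $(j_1,x_1),\dots,(j_k,x_k)$ satisfies

$$\sum_{i=1}^k4^{k-i}z(j_i,x_i)=Z\quad\Longleftrightarrow\quad j_i=i\text{ for all }i,\ \text{ and }\ \sum_{i=1}^kx_i=\tau. \tag{1}$$

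Indeed, in base $B$ the sum on the left has units digit $\sum_i4^{k-i+j_i}x_i<B$. For $j\ge1$ its $j$th digit is $\sum_{i:j_i=j}4^{k-i}<B$. The latter equals $4^{k-j}$ exactly when $\{i:j_i=i'\}=\{j\}$ for $i'=j$. When this holds for every $j$, the units digit is $4^k\sum_ix_i$. This proves (1).

Let $G$ be the least power of $4$ with $G\ge16^kB^k$. Define

$$g=2^H=4^kG,\qquad p(j,x)=G+4^kz(j,x),\qquad A=-(4^k-1)G-3\cdot4^kZ .$$

The number $H$ is even, exceeds $2k-1$, and is polynomial in the input size. We have $0<p(j,x)\le2G\le2g$. Since $3\cdot4^kZ\le3G$, we also have $-2g\le A\le-g/2$.

Apply Lemma 5 with $h=2k-1$ and the numbers $p(j,x)$, listed in order of increasing $j$. Let $w$ be the resulting word and $n$ its length. The instance of policy improvement consists of the diagram $\mathcal L_n$, the strategy $\delta=0w$, and the parameter $k+1$.

By Lemma 3, an improving $(k+1)$-neighbor is a strategy $1w'$ in which $w'$ is accepting and differs from $w$ in at most $k$ letters. An accepting word has negative final height. The final height of $w$ is $2k-1$, and each changed letter alters it by $2$. So $w'$ must arise by changing exactly $k$ ones into zeros, say at $t_1<\dots<t_k$. In particular, $\delta$ has no improving $k$-neighbor.

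For any such change we have $h'_n=-1$. Since $3\sum_i4^{k-i}=4^k-1$, Lemma 4 gives

$$4^ka'_n=3\sum_{i=1}^k4^{k-i}\,(a_{t_i-1}-G)-3\cdot4^kZ. \tag{2}$$

Every launch point satisfies $a_{t_i-1}-G\le2\cdot4^kB^k$. If some selected launch point is not positive, then (2) yields

$$4^ka'_n\le-3G+2\cdot16^kB^k\le-G\le-4^k ,$$

and $w'$ is not accepting.

Otherwise each selected launch point is $p(j_i,x_i)$ for an item $(j_i,x_i)$, and (2) becomes

$$a'_n=3\Big(\sum_{i=1}^k4^{k-i}z(j_i,x_i)-Z\Big).$$

This is an integer, so $w'$ is accepting if and only if it is zero. By (1), an accepting $w'$ gives a solution of $k$-Sum. Conversely, the items of a solution occur in $w$ in the order $j=1,\dots,k$, so selecting their launch points gives an accepting $w'$.

The reduction takes time polynomial in the input size, including $k$. Both assertions now follow from Lemma 2. □

In the chain used in [9], the first state variable has no action parent. Theorem 1 holds for that exact shape with five states and one table for all stages. Start the chain in a new state that is never re-entered, and let action $d$ lead from it to the distribution $\pi(d)$.

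Local search calls $k$PI many times on the same diagram, so one might hope to gain by compiling the diagram first. Theorem 1 limits this possibility.

**Corollary 1.** *Suppose that, with unlimited time, each pair $(\mathcal L_n,k)$ can be compiled into a string of length $f(k)n^{O(1)}$, with which one algorithm answers $k$PI for every strategy in time $f(k)n^{O(1)}$. Then Multicolored Clique is fixed-parameter tractable with advice that depends only on the input size and the parameter.*

**Proof.** The reductions map an instance of size $b$ with $q$ classes to a strategy of some $\mathcal L_n$ with $n\le b^{O(1)}$. The new parameter is $q+\binom q2+1$. Take as advice the compiled strings for that parameter and all such $n$. □

### 3.2. Three states and finitely many tables

If the table may vary from stage to stage, three states are enough, and the tables can still be fixed in advance.

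**Theorem 2.** *There are fixed tables $\pi$ and $u$ and a fixed set of eight transition tables, all with three states, such that $k$PI is W[1]-hard on chains built from them. This holds even if the given strategy sets every action to $0$.*

**Proof.** Let

$$A(z)=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Let $\Gamma$ consist of the seven matrices $A(\pm1)$, $A(\pm1)^\top$, $Q^{\pm1}$ and $F$. A *passive* stage has $M_i(0)=M_i(1)\in\Gamma$. An *active* stage has $M_i(0)=I$ and $M_i(1)=F$. Apply Lemma 1 with $\alpha(0)=\alpha(1)=\beta^\top=(1,0)$ and $\mu=2$. This gives eight transition tables. Strategies are ranked by the top-left entry of their matrix product, which we call their *score*.

*Gadgets.* We have

$$A(z\pm1)=A(z)A(\pm1),\qquad A(2z)=QA(z)Q^{-1},\qquad A(z/2)=Q^{-1}A(z)Q .$$

So, for an integer $b$ and $z=b/2^p$, Horner's rule writes $A(z)$ as a product of $O(p+\log(2+|b|))$ members of $\Gamma$. The same holds for $A(z)^\top$, and hence for $K(z)=A(z)A(-z)^\top$ and its inverse.

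The *gadget* for $z$ consists of passive stages with product $K(z)$, one active stage, and passive stages with product $K(z)^{-1}$. Its product is $I$ if the active stage takes action $0$. If it takes action $1$, we say that the gadget is *selected*, and the product is

$$R(z)=K(z)FK(z)^{-1}=\begin{pmatrix}1-2z^2&-2z+2z^3\\-2z&-1+2z^2\end{pmatrix}.$$

This is close to the reflection

$$\hat R(z)=\begin{pmatrix}\cos2z&-\sin2z\\-\sin2z&-\cos2z\end{pmatrix}.$$

Taylor's theorem, applied to each entry, gives $\|R(z)-\hat R(z)\|\le4|z|^3$ in spectral norm for $|z|\le1$. The reflection sends the unit row vector at angle $\varphi$ to the one at angle $-\varphi-2z$. So the top-left entry of $\hat R(z_0)\cdots\hat R(z_m)$ is $\cos\big(2\sum_r(-1)^rz_r\big)$.

*Construction.* Given an instance of $k$-Sum, put $B=2(k+1)(\tau+1)$ and $Z=\tau+\sum_{j=1}^k(-1)^jB^j$. The numbers $B^j+(-1)^jx$, for $x\in\Lambda_j$, are positive and distinct. List them as $c_1<\dots<c_N$. Those from $\Lambda_j$ precede those from $\Lambda_{j+1}$. Define

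$$b_0=1,\qquad b_i=4c_i\quad(1\le i\le N),\qquad b_{N+1}=(-1)^k(1+4Z).$$

Let $C=\sum_i|b_i|$, and let $\eta$ be the largest power of $2$ not exceeding $1/(16C^3)$. The chain consists of passive stages with product $R(\eta b_0)$, followed by the gadgets for $\eta b_1,\dots,\eta b_{N+1}$. Its length is polynomial. The parameter is $k+1$, and the all-zero strategy has score $1-2\eta^2$.

*Improving strategies.* Suppose that a strategy selects gadgets $i_1<\dots<i_m$, where $m\ge1$. Put

$$\sigma=1+\sum_{r=1}^m(-1)^rb_{i_r}.$$

Reflections have norm one, so the score differs from $\cos(2\eta\sigma)$ by at most

$$\prod_i\big(1+4|\eta b_i|^3\big)-1\le8\eta^3C^3\le\eta^2/2 .$$

If $\sigma=0$, the strategy is improving. If $|\sigma|\ge2$, then $4\eta\le2\eta|\sigma|\le1$. Hence $\cos(2\eta\sigma)\le1-7\eta^2$, and the strategy is not improving.

No other case occurs. If gadget $N+1$ is selected, then $\sigma$ is even. If it is not, then $\sigma-1$ is four times an alternating sum of strictly increasing positive integers. Such a sum is nonzero, so $|\sigma|\ge3$.

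*Correctness.* A solution of $k$-Sum, together with gadget $N+1$, gives $\sigma=0$ with $m=k+1$.

Conversely, suppose that $\sigma=0$ and $m\le k+1$. Then $i_m=N+1$. Reduction modulo $4$ shows that $(-1)^mb_{N+1}=-(1+4Z)$, so $\sum_{r<m}(-1)^rc_{i_r}=Z$. Write this sum as $e_0+\sum_je_jB^j$. Here $e_j$ is the signed count of selected numbers from $\Lambda_j$, and $e_0$ collects the terms $\pm x$. We have $|e_0-\tau|<B$ and $|e_j-(-1)^j|<B$, which forces $e_0=\tau$ and $e_j=(-1)^j$.

Thus every set contributes a selected number. As $m-1\le k$, each contributes exactly one. The number from $\Lambda_j$ then has sign $(-1)^j$, and $e_0=\sum_jx_j=\tau$. □

### 3.3. Unboundedly many states

For the class of diagrams considered in [9], the assumption FPT $\ne$ W[1] can be weakened to FPT $\ne$ W[2]. The result also covers *permissive* local search in the sense of Marx and Schlotter [8], which may return a better solution from outside the neighborhood.

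**Theorem 3.** *On chains with unboundedly many states, $k$PI is W[2]-hard. This holds even under the promise that the given strategy either has an improving $k$-neighbor or is globally optimal.*

**Proof.** Deciding whether at most $k$ of the sets $C_1,\dots,C_n$ cover $\{1,\dots,m\}$ is W[2]-hard [2]. Use vectors with coordinates $(y,y',x_1,\dots,x_m)$. Let $M_i(0)=I$. Let $M_i(1)$ add $y$ to $y'$ and set $x_e$ to zero for every $e\in C_i$. Take

$$\alpha(0)=0,\qquad\alpha(1)=(1,0,1,\dots,1),\qquad\beta=(k+1,\,-1,\,-k-1,\dots,-k-1)^\top,$$

and apply Lemma 1.

Every strategy with $\delta_0=0$ has expected utility $1/2$. Suppose that $\delta_0=1$, that $l$ sets are selected, and that $l'$ elements are left uncovered. The matrix product then equals $k+1-l-(k+1)l'$, which is positive exactly when $l\le k$ and $l'=0$. So the all-zero strategy can be improved if and only if a cover of size at most $k$ exists. Every improving strategy is a $(k+1)$-neighbor of it. □

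## 4. Improving $k$-policy updating in binary diagrams

Mauá, de Campos and Zaffalon [11] solve binary polytrees with one value node in polynomial time. Adding a budget to the propagation of extreme probabilities solves $k$PI as well. This shows that the number of states in Theorem 2 is optimal unless FPT = W[1].

**Theorem 4.** *$k$PI is solvable in polynomial time, even when $k$ is unrestricted, for polytree-shaped LIMIDs of bounded treewidth with binary variables, parentless actions and one value node.*

**Proof.** We may assume that $k$ is at most the number of actions. Bounded treewidth bounds the in-degrees by a constant $d$. For each ancestor $X$ of the value node and each $j\le k$, we compute the least and greatest values of $P(X=1)$ over the $j$-neighbors of $\delta$. This is immediate when $X$ is a root.

For any other $X$, its parents have disjoint sets of ancestors, because the graph is a polytree. They are therefore independent and are controlled by disjoint sets of actions. Moreover, $P(X=1)$ is affine in the probability of each parent. Once the budget $j$ is divided among the parents, both extremes are attained with every parent at one of its own extremes. It suffices to examine $(k+1)^d2^d$ combinations.

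The same computation at the value node gives the best expected utility in the $k$-neighborhood, which we compare with $E(U|\delta)$. Every stored probability is a marginal under some strategy, and so has polynomial length. □

The polytree condition cannot be dropped unless FPT = W[1]. Splitting each state variable of $\mathcal L_n$ into two bits gives a binary diagram of treewidth at most four, to which Theorem 1 applies. The single value node is needed too, as we show by an argument in the style of [11].

**Proposition 1.** *$k$PI is W[1]-hard for polytree-shaped LIMIDs of treewidth two with binary variables and several value nodes.*

**Proof.** Take an instance of $k$-Sum, and let $B$ exceed $\tau$, the number of items, and the sum of all their values. Create an integer $x+B^j$ for each item $(j,x)$, and call these integers $b_1,\dots,b_{n-1}$. Put $b_n=-\tau-\sum_{j=1}^kB^j$. By comparing digits, a nonempty set $X\subseteq\{1,\dots,n\}$ has $\sum_{i\in X}b_i=0$ exactly when it consists of $n$ and the $k$ items of a solution.

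Let $C=\sum_i|b_i|$ and $\eta=1/(8C^3)$. Apply Lemma 1 in dimension one, with $\alpha(0)=\alpha(1)=1$, $\beta=-1$, $M_i(0)=1$ and $M_i(1)=1+\eta b_i$. Put $\kappa=\theta^{n+2}$. Attach to each $D_i$, $i\ge1$, a value node that pays $0$ for action $0$ and $\kappa(\eta b_i-\eta^2b_i^2/2)$ for action $1$. The node of $D_n$ pays a further $\kappa\eta^2/4$ for action $1$.

Let $X$ be the set of indices $i\ge1$ with $\delta_i=1$, and let $\sigma=\sum_{i\in X}b_i$. Then

$$\prod_{i\in X}(1+\eta b_i)=1+\eta\sigma+\frac{\eta^2}2\Big(\sigma^2-\sum_{i\in X}b_i^2\Big)+\rho,\qquad|\rho|\le\eta^3C^3=\frac{\eta^2}8 .$$

The gain over the all-zero strategy is therefore

$$\kappa\Big(-\frac{\eta^2\sigma^2}2+\frac{\eta^2}4\,[n\in X]-\rho\Big),$$

where $[n\in X]$ is $1$ if $n\in X$ and $0$ otherwise. For nonempty $X$ this is positive exactly when $\sigma=0$. So the all-zero strategy has an improving $(k+1)$-neighbor if and only if the instance has a solution. □

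## 5. Conclusion

The hardness of $k$-policy improvement does not depend on large variables or on tables tailored to the instance. The problem is W[1]-hard for one stationary chain with four states and binary actions, and for three-state chains built from eight fixed tables. Two-state chains admit a polynomial-time algorithm, while chains with unboundedly many states make the problem W[2]-hard.

These results concern exact improvement. The gains in our hard instances are exponentially small, which is consistent with the additive approximation scheme of [9] for bounded treewidth and cardinality. One case in the classification of chains remains open: we do not know whether some fixed *stationary* chain with three states makes the problem W[1]-hard.
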